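# Real Variable Models of Data-Independent Size for Bounded Mixed-Integer Problems with an Integrality Tolerance

Claude

*Autonomous unpublished manuscript*

*Let $P\subset R^d$ be a polytope given by $m$ inequalities, with $n$ of the variables required to be integer. Call a point $\alpha$-quasi-integer if these variables are within $\alpha$ of integers, $0<\alpha<1/2$. Dumitru and Luban [9] used such conditions on two-valued variables to turn discrete problems into real ones, and left their computational value open.*

*It is proved that all mixed-integer points of $P$ lie in the convex hull of at most*
$$\Big(\frac{2m+n\log(1/\alpha)}{d}\Big)^{O(d)}$$
*$\alpha$-quasi-integer points of $P$. The bound depends neither on the coefficients nor on the diameter of $P$. For $\alpha=0$ no such bound exists, even in the plane. For rational data the points are computed deterministically, within the same bound times a polynomial in the input length.*

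*Consequently, for every quasi-concave objective, one finds a feasible $\alpha$-quasi-integer point at least as good as every mixed-integer point, or learns that there are no mixed-integer points. For bounded systems $Ax=b$, $x\ge0$ and fixed $\alpha$, this takes $2^{O(d)}$ evaluations and single-exponential time. For $n=d$ even and $m\ge2d$, the number of points and the number of evaluations by a deterministic method are optimal up to the constant in the exponent.*

## 1. A CLASS OF FUNCTIONS FOR FINDING QUASI-INTEGER VECTORS

### 1.1. The functions $\rho$ and $\kappa$

Throughout, $1\le n\le d$, $\log$ has base 2, and $C$ denotes absolute constants. For $x\in R^d$ we write $\bar x=(x_1,\dots,x_n)$. For a $d\times d$ matrix $\Gamma$ we write $\bar\Gamma$ for its leading $n\times n$ block. The function
$$\rho(x)=\max_{i\le n}\operatorname{dist}(x_i,\mathbb Z)$$
is continuous, even and subadditive.

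We shall push a point towards the vertices of a polytope by displacements on which $\rho$ is small. Such displacements are obtained by adding a small correction to a given vector. This section shows when a correction exists.

A *characteristic function* will mean a function $f(u)=\mathbb E\cos(\zeta\cdot u)$, where $\zeta$ is a random vector. The class is closed under products and linear substitutions. It contains
$$\kappa(t)=\max(0,\,1-|t|).$$
For a centred Gaussian vector $u$ with covariance $\Gamma$, possibly singular,
$$\mathbb E[\cos(\zeta\cdot u)\cos(\zeta'\cdot u)]=\mathbb E\cos(\zeta\cdot u)\;\mathbb E\cos(\zeta'\cdot u)\;\cosh(\zeta^T\Gamma\zeta').$$
Averaging gives, for any two characteristic functions, the familiar inequality
$$\mathbb E[f(u)g(u)]\ge\mathbb Ef(u)\,\mathbb Eg(u).\tag{1}$$
In particular, if $\xi_1,\dots,\xi_l$ are jointly Gaussian and centred, with standard deviations at most $\delta<1$, then
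$$\mathbb E\prod_{i=1}^l\kappa(\xi_i)\ge(1-\delta)^l.\tag{2}$$

A *random difference* will mean $D=Y-Y'$, where $Y,Y'$ are independent and have the same finitely supported distribution. For every vector $\omega$,
$$\mathbb E\big[e^{-|D|^2/2}\cos(\omega\cdot D)\big]\ge e^{-|\omega|^2/2}\;\mathbb Ee^{-|D|^2/2}.\tag{3}$$
Indeed, $h(\zeta)=|\mathbb Ee^{i\zeta\cdot Y}|^2$ is even and non-negative. For a standard Gaussian $\zeta$, the left side of (3) is
$$\mathbb Eh(\zeta+\omega)=e^{-|\omega|^2/2}\,\mathbb E[h(\zeta)\cosh(\omega\cdot\zeta)]\ge e^{-|\omega|^2/2}\,\mathbb Eh(\zeta).$$

### 1.2. The Gaussian sum $Z(\Sigma)$

For a positive definite $n\times n$ matrix $\Sigma$, let $\gamma_\Sigma$ be the centred Gaussian density with covariance $\Sigma$, and let
$$Z(\Sigma)=\sum_{k\in\mathbb Z^n}\exp(-2\pi^2k^T\Sigma k).$$
By Poisson's formula, for every $y\in R^n$,
$$Z(\Sigma)=\sum_{z\in\mathbb Z^n}\gamma_\Sigma(z)\ge\sum_{z\in\mathbb Z^n}\gamma_\Sigma(y+z).\tag{4}$$
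If $\Sigma\succeq\sigma^2I$, comparison with an integral gives
$$0\le\ln Z(\Sigma)\le n\ln(1+1/\sigma).\tag{5}$$
It is (5) that will make our bounds independent of the data. We define the *gain* of a vector $w$ as
$$G(\Sigma,w)=\ln Z(\Sigma)-\ln Z(\Sigma+ww^T)\ge0.$$

**Lemma 1.2.1.**

a) If $\Sigma'\succeq\Sigma$, then $G(\Sigma',w)\le G(\Sigma,w)$.

b) $G(\Sigma,2w)\le4G(\Sigma,w)$.

c) If $\Sigma\succeq\sigma^2I$, then $G(\Sigma,w)\le n|w|^2/\sigma^2$.

*Proof.* Part a) is a form of an inequality of Regev and Stephens-Davidowitz [16], whose argument we recall. The mixed derivative of $\ln Z(\Sigma+\tau ww^T+\tau'w'w'^T)$ at $\tau=\tau'=0$ is
$$4\pi^4\operatorname{Cov}\big((k\cdot w)^2,(k\cdot w')^2\big),$$
where $k$ has probabilities proportional to the terms of $Z(\Sigma)$. Let $k'$ be an independent copy, and put $p=k+k'$, $q=k-k'$. Given their common class modulo 2, the vectors $p,q$ are independent and identically distributed. Twice the covariance is therefore
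$$\mathbb E\big[(p\cdot w)(p\cdot w')\,(q\cdot w)(q\cdot w')\big]\ge0.$$
This holds for every $\Sigma$, and a) follows by integration.

Part b) follows from a) by adding $ww^T$ four times. For c), put $s=1+|w|^2/\sigma^2$. Then $\Sigma+ww^T\preceq s\Sigma$, and $Z(s\Sigma)\ge s^{-n/2}Z(\Sigma)$ by (4). ∎

**Lemma 1.2.2.** For rational $\Sigma$ and $\delta>0$, one can compute $\ln Z(\Sigma)$ within $\delta$ deterministically, in time $2^{O(n)}$ times a polynomial in the input length.

*Proof.* We use the classical duplication formula, as is done in algorithms for theta functions [10]. For $c\in(\mathbb Z/2)^n$ let
$$\theta_c(t)=\sum_{k\equiv c\ (\mathrm{mod}\ 2)}\exp(-\pi^2t\,k^T\Sigma k/2).$$
Then $Z(\Sigma)=\theta_0(1)$. The substitution $k=p+q$, $k'=p-q$ gives
$$\theta_c(t)^2=\sum_{c'}\theta_{c'}(2t)\,\theta_{c+c'}(2t).\tag{6}$$
All terms are positive. So an error bound for the numbers $\ln\theta_c(2t)$ passes unchanged to the numbers $\ln\theta_c(t)$, apart from rounding.

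Let the minimum of $k^T\Sigma k$ on the class $c$ be $q_c$, attained $\nu_c$ times. Two minimizers cannot be congruent modulo 4, since their midpoint would be better. Thus all $q_c,\nu_c$ are found by solving one Euclidean closest vector problem for each class modulo 4. Each takes deterministic time $2^{O(n)}$ times a polynomial, by Micciancio and Voulgaris [15].

The values of the quadratic form have a common denominator of polynomial length. At most $(1+2\sqrt{a\|\Sigma^{-1}\|})^n$ vectors have value at most $a$. Hence, for $t=2^s$ with $s$ polynomially large, $\ln\theta_c(t)$ is within $\delta/2$ of $\ln\nu_c-\pi^2tq_c/2$. Apply (6) $s$ times, storing logarithms. ∎

### 1.3. The function $F$ and the correctable vectors

Let $V\subset R^d$ be a subspace with basis $w_1,\dots,w_r$, and let $M_0\subset V$ be symmetric about the origin. For $\eta_0>0$, the set of *correctable vectors* is
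$$S=\{v\in V\mid\rho(v+u)\le\eta_0\text{ for some }u\in M_0\}.\tag{7}$$
It is symmetric too.

Let $u$ be a centred Gaussian vector in $V$ with covariance $\Gamma$. Let $K\ge0$ be a characteristic function such that, almost surely, $K(u)>0$ implies $u\in M_0$. Finally, let $0<\delta<1$, $\sigma=\delta\eta_0$ and $\Sigma=\sigma^2I+\bar\Gamma$.

**Lemma 1.3.** If a random difference $D=\sum_jD_jw_j$ always satisfies $|D_j|\le\varepsilon$ for all $j$, then
$$\Pr(D\in S)\ge(1-\delta)^n\;\mathbb EK(u)\;\exp\Big(-\frac{\varepsilon^2r}{2}-\sum_jG(\Sigma,\bar w_j)\Big).\tag{8}$$

*Proof.* Put $\varphi(y)=\gamma_{\sigma^2I}(y)\prod_{l\le n}\kappa(y_l/\eta_0)$ and
$$F(v)=\mathbb E\Big[K(u)\sum_{z\in\mathbb Z^n}\varphi(\bar v+\bar u+z)\Big].$$
This function vanishes outside $S$, and $0\le F\le Z(\Sigma)$ by (4).

By (1) and (2), the $k$-th Fourier coefficient of the periodization of $\varphi$ is at least $(1-\delta)^n\exp(-2\pi^2\sigma^2|k|^2)$. A continuous periodic function with non-negative coefficients has an absolutely convergent Fourier series. Applying (1) once more, now to $K$, we get
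$$F(v)=\sum_kc_k\cos(2\pi k\cdot\bar v),\qquad c_k\ge p\exp(-2\pi^2k^T\Sigma k),$$
where $p=(1-\delta)^n\,\mathbb EK(u)$.

Use (3) for each $k$, in the coordinates $D_j$ and with $\omega_j=2\pi k\cdot\bar w_j$. It gives
$$Z(\Sigma)\Pr(D\in S)\ge\mathbb E\big[e^{-\sum D_j^2/2}F(D)\big]\ge p\,e^{-\varepsilon^2r/2}\,Z\Big(\Sigma+\sum_j\bar w_j\bar w_j^T\Big).$$
Lemma 1.2.1 a) now yields (8). ∎

### 1.4. Random differences with many extreme components

The next lemma uses the partial colouring method of Beck and Spencer [3], [19]. The additional difficulty is that all components must stay in $[-1,1]$ while many equal $\pm1$ exactly, although the coordinate forms may be nearly dependent.

**Lemma 1.4.** There is an absolute constant $0<c_*\le1$ with the following property. Let $t\ge2$, and let $W\subset R^\mu$ be a subspace of dimension at least $\mu/t$. Then there are an integer $k\ge c_*\mu/t^{13}$ and a random difference $D$ in $W$ such that:

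a) $\|D\|_\infty\le1$ always;

b) with probability at least $1-2e^{-k/20}$, each of the sets $\{i\mid D(i)=1\}$ and $\{i\mid D(i)=-1\}$ contains at least $k/20$ coordinates which are linearly independent as forms on $W$.

*Proof.* Let $\theta=c_0t^{-3}$, with $c_0$ a small absolute constant, and let $q=\theta^4$. Let $p_j$ be the orthogonal projection of the $j$-th unit vector on $W$. Then $p_j\cdot w=w(j)$ for $w\in W$, and the rows and columns of the matrix $(p_j(i))$ have norm at most 1. The squared lengths of the projections of the $p_j$ on a subspace $E\subset W$ add up to $\dim E$.

Since $\sum_jp_j(j)=\dim W$, the set $J_0=\{j\mid p_j(j)\ge1/(2t)\}$ has at least $\mu/(2t)$ elements. For $j\in J_0$ let
$$H_j=\{i\mid|p_j(i)|\ge\theta\}.$$
Thus $j\in H_j$ and $|H_j|\le\theta^{-2}$.

Form $J\subset J_0$ by taking each element independently with probability $q$. Let $p'_j$ be the projection of $p_j$ on the span of the $p_i$ with $i\in H_l$, $l\in J\setminus\{j\}$. It does not depend on whether $j\in J$. All these spans lie in one subspace of dimension at most $|J|\theta^{-2}$. Therefore
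$$\mathbb E\sum_{j\in J}|p'_j|^2\le q\cdot q\mu\theta^{-2}=q\mu\theta^2.$$
For $X_i=\sum_{j\in J,\ i\notin H_j}p_j(i)^2$ we have $\mathbb EX_i^2\le q^2+q\theta^2\le2q\theta^2$. Put
$$U=\sum_{j\in J}|p'_j|^2+\sum_iX_i^2.$$
Then $\mathbb E[\,|J|-U/(12t\theta^2)\,]\ge q\mu/(4t)$. So we can fix $J$ with
$$|J|\ge q\mu/(4t),\qquad U\le12t\theta^2|J|.$$

At most $16t^2U\le|J|/2$ indices of $J$ have $|p'_j|>1/(4t)$. Let $J'$ consist of the others, and put $k=|J'|$. Then $k\ge c_0^4\mu/(8t^{13})$.

For $j\in J'$, the $j$-th component of $p_j-p'_j$ is at least $1/(4t)$. Multiplying this vector by a number of absolute value at most $4t$, we obtain $w_j\in W$ with
$$\max_{i\in H_j}|w_j(i)|=w_j(i_j)=1\quad\text{for some }i_j\in H_j.$$
By construction $w_j$ vanishes on $H_l$ for every $l\in J\setminus\{j\}$. In particular the coordinates $i_j$ are linearly independent on $W$.

Let $H=\bigcup_{j\in J}H_j$. For $i\notin H$,
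$$\tau_i:=\sum_{j\in J'}w_j(i)^2\le32t^2\Big(X_i+\sum_{j\in J}p'_j(i)^2\Big).$$
If $0\le\tau\le a+b$ with $a,b\ge0$, then $\min(\tau,\tau^2)\le4a^2+2b$. Hence
$$\sum_{i\notin H}\min(\tau_i,\tau_i^2)\le Ct^4U\le Cc_0^2k.\tag{9}$$

Let $Y=\frac12\sum_{j\in J'}\chi_jw_j$, with independent uniform signs $\chi_j$. For $i\notin H$ let $R_i$ be the integer nearest to $Y(i)$. Hoeffding's inequality gives $\Pr(|R_i|\ge l)\le2\exp(-l^2/(2\tau_i))$ for $l\ge1$. Since $-p\ln p\le\min(\sqrt p,\,1-p)$, the entropy of $R_i$ is at most
$$C\sum_{l\ge1}e^{-l^2/(4\tau_i)}\le C\min(\tau_i,\tau_i^2).$$
By (9), for small $c_0$ the vector $(R_i)$ has entropy at most $k/100$. Some value of it therefore has probability at least $e^{-k/100}$. Condition $Y$ on this value, and let $D=Y-Y'$.

For $i\notin H$ the two roundings agree, so $|D(i)|\le1$. For $i\in H$ at most one $w_j(i)$ is non-zero, and its absolute value is at most 1. This proves a).

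Finally, $D(i_j)=(\chi_j-\chi'_j)/2$. Before conditioning, the number of $j$ with $D(i_j)=1$ is binomial with parameters $k$ and $1/4$. It is below $k/20$ with probability at most $e^{-2k/25}$. Conditioning multiplies this by at most $e^{k/50}$. The same holds for $-1$, and b) follows. ∎

### 1.5. Splitting a point along a correctable vector

For a point $y$ of a polytope $R$, let $\dim_Ry$ be the dimension of the smallest face containing $y$. Put
$$T(t)=\lceil80t^{13}/c_*\rceil.$$

**Lemma 1.5.** Let $R$ be a polytope given by at most $\mu$ inequalities in an affine space with direction $V$, where $\mu\ge r=\dim V\ge2$. Let $t=2\mu/r$ and $T=T(t)$. Suppose that $S\subset V$ is symmetric and that
$$\Pr(D\in S)\ge e^{-\mu/T}\quad\text{for every random difference with values in }R-R.\tag{10}$$
If $\dim_Ry>r/2$, there is $v\in S$ such that $y\pm v\in R$ and
$$\dim_R(y\pm v)\le\dim_Ry-r/T.$$

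*Proof.* Suppose first that $c_*\mu/t^{13}\ge40$. Let $a_i$ be the rows of the system and $s_i$ their slacks at $y$. Map the direction space of the smallest face containing $y$ into $R^\mu$ by $v\mapsto(a_iv/s_i)_i$, putting zero where $s_i=0$. The map is injective because the face is bounded, and its image has dimension greater than $\mu/t$.

Lemma 1.4 gives a random difference $D$ with $y\pm D\in R$. With probability at least $1-2e^{-k/20}$, both points lie on faces whose dimension is smaller by at least $k/20\ge r/T$. Since
$$2e^{-k/20}<e^{-k/40}\le e^{-\mu/T},$$
one such value of $D$ belongs to $S$.

In the remaining case $\mu<T/2$. The face has dimension at least 2, so it has a chord with midpoint $y$ and ends $y\pm v$ on its relative boundary. Indeed, the difference of the distances to the boundary in two opposite directions is an odd continuous function on a connected sphere. Take $Y$ uniform on $\{0,v\}$. As $e^{-\mu/T}>1/2$, condition (10) gives $v\in S$. The dimension falls by at least $1\ge r/T$. ∎

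## 2. LINEAR REAL VARIABLE MODELS FOR MIXED-INTEGER PROBLEMS

### 2.1. The $\alpha$-model of a polytope

Let $P=\{x\in R^d\mid Ax\le b\}$ be non-empty and bounded, with $m$ inequalities, and let
$$P_I=\{x\in P\mid\rho(x)=0\}$$
be its set of mixed-integer points. For $0<\alpha<1/2$, an *$\alpha$-model* of $P$ is a finite set $\mathcal L$ such that
$$\mathcal L\subset\{x\in P\mid\rho(x)\le\alpha\},\qquad P_I\subset\operatorname{conv}\mathcal L.\tag{11}$$
Thus $\operatorname{conv}\mathcal L$ is a linear model in real variables. It lies between $P_I$ and $P$, and all its vertices are quasi-integer. For variables in $[0,1]$, the condition $\rho(x)\le\alpha$ is condition (41) of [9].

Put
$$N=\Big(\frac{2m+n\log(1/\alpha)}{d}\Big)^d.\tag{12}$$
Since $m>d$, we have $N\ge2^d$.

**Theorem 2.1.** Every such polytope, with arbitrary real $A$ and $b$, has an $\alpha$-model with at most $N^C$ points. If $A,b,\alpha$ are rational, of total binary length $L$, such a model can be computed deterministically in time $(NL)^C$.

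The proof occupies 2.2–2.4.

*Note 1.* The constraints $Ax\le b$ and the inclusion in (11) hold exactly. Only integrality is relaxed. The rounding of a point of $\mathcal L$ need not belong to $P$, and $\mathcal L$ may be non-empty when $P_I$ is empty.

*Note 2.* The exponent must count the continuous variables too. Every model of $[0,1]^d$ contains its $2^d$ vertices, even for $n=1$.

### 2.2. Halving the dimension

Adjoin to each row of $A$ its negative, with a redundant right-hand side. The system now has $\mu=2m$ rows $a_i$. A *slice* will mean a non-empty polytope $\{x\mid Ax\le b'\}$ with $b'\le b$. The non-empty faces of a slice are slices.

**Lemma 2.2.** Let $Q$ be a slice of dimension $r\ge1$, and let $0<\eta<1/2$. There is a family $\mathcal F$ of at most
$$\Big(\frac{\mu+n\log(1/\eta)}{r}\Big)^{Cr}\tag{13}$$
pairs $(Q',M)$, where $Q'$ is a slice of dimension at most $r/2$ and $M$ is a polytope symmetric about the origin, such that:

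i) $Q'+50M\subset Q$ for every pair;

ii) every $x\in Q$ is a convex combination of points $y\in\bigcup_{\mathcal F}(Q'+M)$ with $\rho(y-x)\le\eta$.

*Proof.* Let $V$ be the direction space of $Q$, and let $s_i(y)=b'_i-a_iy$. Rows which vanish on $V$ are ignored. Put
$$t=\frac{2\mu}{r},\quad T=T(t),\quad\delta=\frac1{7T},\quad\lambda=\frac{50T}{\delta},\quad\varepsilon=\lambda^{-4},\quad\eta_0=\frac\eta T,\quad\sigma=\delta\eta_0.$$

For a finite family, property ii) is preserved under limits in $x$, by Carathéodory's theorem and compactness. It is therefore enough to treat $x$ in the relative interior of $Q$, where all $s_i=s_i(x)$ are positive. We attach a short code to $x$, and build the pairs from the code alone.

**a) The basis.** Choose a set $\mathcal I$ of $r$ rows which maximizes the absolute determinant of the forms $a_i/s_i$ on $V$. Let $(v_j)_{j\in\mathcal I}$ be the basis of $V$ dual to $(a_j)_{j\in\mathcal I}$, and put
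$$B_{ij}=(a_iv_j)\,s_j/s_i.$$
The matrix $B$ contains an identity matrix of order $r$. By maximality, all its minors of all orders have absolute value at most 1. The Cauchy–Binet formula gives
$$\det(I+2\lambda^2\varepsilon^2B^TB)\le\sum_l(\sqrt2\lambda\varepsilon)^{2l}\binom\mu l\binom rl\le(1+\sqrt2\lambda\varepsilon)^{\mu+r}\le e^{3\mu/\lambda^3}.\tag{14}$$

**b) The covariance.** Start with $\Gamma=0$, and always write $\Sigma=\sigma^2I+\bar\Gamma$. Fix a power of two $\ell_{\max}$ exceeding all the slacks on $P$.

The *trial length* for $v_j$ is the first $\ell$ in the sequence $\ell_{\max},\ell_{\max}/2,\dots$ whose gain $G(\Sigma,\ell\bar v_j)$, evaluated within $\delta/4$ by a fixed procedure, is at most $3\delta/4$. It exists by Lemma 1.2.1 c). Its true gain is at most $\delta$. By Lemma 1.2.1 b), the true gain is at least $\delta/8$ unless $\ell=\ell_{\max}$.

Take the indices $j\in\mathcal I$ in order. For $h=1,2,\dots$, find the trial length $\ell$ for the current $\Sigma$, and proceed as follows.

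- If $\ell\le\varepsilon s_j/h$, add $\ell^2v_jv_j^T$ to $\Gamma$ and continue.
- Otherwise put $h_j=h$, $\ell_j=\ell$, $q_j=\lfloor s_j/(\varepsilon\ell_j)\rfloor$, and pass to the next $j$.

Each addition lowers $\ln Z(\Sigma)$ by at least $\delta/8$. By (5), and by the stopping condition,
$$\sum_j(h_j-1)\le h^*:=\Big\lceil\frac{8n}\delta\ln\Big(1+\frac1\sigma\Big)\Big\rceil,\qquad0\le q_j<\frac{h_j}{\varepsilon^2}.\tag{15}$$
Since $\sum h^{-2}<2$, and by Lemma 1.2.1 a), the final matrices satisfy
$$\Gamma\preceq2\varepsilon^2\sum_js_j^2v_jv_j^T,\qquad G(\Sigma,\ell_j\bar v_j)\le\delta\quad(j\in\mathcal I).\tag{16}$$

**c) The margins.** Put $\tilde a_i=\Gamma^{1/2}a_i^T$. If $\tilde a_i=0$, set $g_i=e_i=0$ and omit this row from the present step. Take the other rows in order, starting from $\Omega_0=I$. Define $\tau_i>0$ by
$$\tau_i^2=\tilde a_i^T\Omega_{i-1}^{-1}\tilde a_i.$$
Let $g_i$ be the largest power of two not exceeding $\min(s_i,\lambda^2\tau_i)$, and put
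$$\Omega_i=\Omega_{i-1}+\lambda^2g_i^{-2}\,\tilde a_i\tilde a_i^T.$$
Define the integer $e_i\ge0$ so that $2^{e_i}g_i$ is the largest power of two not exceeding $\lambda^2\tau_i$.

The final matrix $\Omega$ has determinant $\prod_i(1+\lambda^2\tau_i^2/g_i^2)$. Replacing each $g_i$ by $s_i\ge g_i$ in the recursion can only increase the numbers $\tau_i$. Hence, by (16) and (14),
$$\prod_i\Big(1+\frac{\lambda^2\tau_i^2}{s_i^2}\Big)\le\det\Big(I+\lambda^2\sum_i\frac{\tilde a_i\tilde a_i^T}{s_i^2}\Big)\le e^{3\mu/\lambda^3}.\tag{17}$$
The choice of $g_i$ gives $1+\lambda^2\tau_i^2/g_i^2\le(1+4\lambda^{-2})(1+\lambda^2\tau_i^2/s_i^2)^4$. Therefore
$$\det\Omega\le\exp(4\mu/\lambda^2+12\mu/\lambda^3)\le e^{2\delta\mu}.\tag{18}$$

If $e_i\ge1$, then $s_i<2g_i\le2^{1-e_i}\lambda^2\tau_i$. The $i$-th factor in (17) is then at least $1+4^{e_i-1}\lambda^{-2}\ge(1+\lambda^{-2})^{e_i}$. Consequently
$$\sum_ie_i\le6\mu/\lambda\le r.\tag{19}$$

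**d) The family.** The code of $x$ is $(\mathcal I,(h_j),(q_j),(e_i))$. From it one recovers $\Gamma$, the $\ell_j$ and the $g_i$ by repeating b) and c), without knowing $x$.

For every code which satisfies (15) and (19), and whose rows $\mathcal I$ are independent on $V$, form
$$R=\{y\in Q\mid s_i(y)\ge g_i\text{ for all }i,\ \ q_j\varepsilon\ell_j\le s_j(y)\le(q_j+1)\varepsilon\ell_j\text{ for }j\in\mathcal I\},$$
$$M=\{u\in V\mid|a_iu|\le g_i/50\text{ for all }i\}.$$
If $R$ is non-empty, it is a slice. Put into $\mathcal F$ the pairs $(Q',M)$, where $Q'$ runs over its non-empty faces of dimension at most $r/2$. Property i) is immediate.

There are at most
$$\binom\mu r\binom{h^*+r}{r}\Big(\frac{h^*+r}{r\varepsilon^2}\Big)^r\binom{\mu+r}{r}$$
codes, and each $R$ has at most $(e\mu/r)^r$ non-empty faces. Since $h^*\le t^Cn\log(1/\eta)$ and $1/\varepsilon\le t^C$, the bound (13) follows.

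**e) Proof of (10).** Take the code of $x$, so that $x\in R$. Let $M_0=M/T$, and let $S$ be the set (7). Let $u$ be centred Gaussian with covariance $\Gamma$, and put
$$K(u)=\prod_{g_i>0}\kappa(50T\,a_iu/g_i).$$
When $g_i=0$ we have $a_iu=0$ almost surely. So $K(u)>0$ implies $u\in M_0$, almost surely.

Multiply the law of $u$ by the factor $\exp\big(-\frac{\lambda^2}2\sum_{g_i>0}(a_iu/g_i)^2\big)\le1$. The result is $(\det\Omega)^{-1/2}$ times a centred Gaussian law, under which $a_iu$ has standard deviation at most $g_i/\lambda$. Since $50T/\lambda=\delta$, (2) and (18) give
$$\mathbb EK(u)\ge e^{-\delta\mu}(1-\delta)^\mu\ge e^{-3\delta\mu}.$$

In the basis $w_j=\ell_jv_j$, the vectors of $R-R$ have coordinates of absolute value at most $\varepsilon$. By Lemma 1.3 and (16), every random difference with values in $R-R$ satisfies
$$\Pr(D\in S)\ge\exp(-2\delta n-3\delta\mu-\varepsilon^2r/2-\delta r)\ge e^{-7\delta\mu}=e^{-\mu/T}.$$

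**f) Proof of ii).** Let $r\ge2$. Start with the pair $(y,u)=(x,0)$. Whenever $\dim_Ry>r/2$, take $v\in S$ from Lemma 1.5 and $u'\in M_0$ with $\rho(v+u')\le\eta_0$. Replace the pair by the two pairs
$$(y+v,\;u+u'),\qquad(y-v,\;u-u').$$
The old sum $y+u$ is the midpoint of the two new sums. Every branch stops after at most $T$ steps. At its end, $y$ lies on a face of dimension at most $r/2$, while $u\in TM_0=M$ and $\rho(y+u-x)\le T\eta_0=\eta$. This is ii).

Let $r=1$. Then $T\ge2\mu$, so (10), applied to two-point distributions, gives $R-R\subset S$. Let $y_1,y_2$ be the ends of $R$. If $x\in y_l+M$ for some $l$, there is nothing to prove. Otherwise choose $u_l\in M_0$ with $\rho(y_l+u_l-x)\le\eta_0$. Then $x$ lies between $y_1+u_1$ and $y_2+u_2$. ∎

### 2.3. The quasi-integer points near a given point

We need two known algorithms. Both are deterministic. Both apply to a norm on $R^q$ whose unit ball $B$ is given by a membership oracle, with inner and outer radii. Both take time $2^{O(q)}$ times a polynomial in the input length.

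*Theorem DK* (Dadush and Kun [8]). Given a lattice and a target, one can find a lattice point whose distance from the target is at most twice the least possible.

*Theorem D* (Dadush [7]). One can find $2^{O(q)}$ translates of $B/4$ which cover $B$.

**Lemma 2.3.** Let $M\subset R^d$ be a polytope symmetric about the origin, let $\beta>0$, and let
$$X=\{x\in x^0+M\mid\rho(x)\le\beta\}.$$
There are at most $5^d$ points of $x^0+50M$, each with $\rho\le50\beta$, whose convex hull contains $X$. If the data are rational and $M$ is given as a projection of a system of linear inequalities, they can be found in time $2^{O(d)}$ times a polynomial.

*Proof.* Write $S_a=\{v\in aM\mid\rho(v)\le a\beta\}$. Apply Theorem DK to the lattice $\mathbb Z^n$, the target $\bar x^0$ and the ball $\bar M+[-\beta,\beta]^n$. Either we learn that $X$ is empty, or we obtain $x^1\in x^0+2M$ with $\rho(x^1)\le2\beta$. In the latter case
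$$X\subset x^1+S_3.$$
If $M=\{0\}$ we are done. Otherwise we work in the span of $M$.

We first describe a test. Given a linear form $c$, it either finds $v\in S_6$ with $cv\ge2$, or shows that $cv<3$ on $S_3$. The intervals $[3\tau/4,\,5\tau/4]$ with $\tau=4(5/3)^j$, $j\ge0$, cover $[3,\infty)$. Only polynomially many of them meet $c(3M)$. For each of these, apply Theorem DK in $R^{n+1}$ to the target $(0,\tau)$, the ball
$$\{(\bar v+e,\;cv+e')\mid v\in3M,\ \|e\|_\infty\le3\beta,\ |e'|\le\tau/4\},$$
and the lattice $\mathbb Z^n\times h\mathbb Z$. Here $h$ is so large that only points $(z,0)$ can be within distance 2 of the target.

If some $v\in S_3$ has $|cv-\tau|\le\tau/4$, we obtain a point $(z,0)$ within distance 2. The maximum of $c$ on
$$\{v\in6M\mid\|\bar v+z\|_\infty\le6\beta\}$$
is then at least $\tau/2\ge2$. We return a basic optimal solution, whose binary length is bounded independently of $c$.

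Now let $\mathcal N\subset S_6$ initially be a basis consisting of sufficiently short vectors, and put $B=\operatorname{conv}(\pm\mathcal N)$. Theorem D, applied to the polar body $B^\circ$, gives a set $\mathcal D\subset\frac54B^\circ$ of $2^{O(d)}$ forms with $B^\circ\subset\mathcal D+\frac14B^\circ$. Test all of them.

If a vector $v$ is returned, then $\|v\|_B\ge8/5$. Add it to $\mathcal N$ and repeat. The set $\frac78v+\frac18B$ lies in the new hull and misses $B$, so the volume grows by a factor of at least $1+8^{-d}$. As $B\subset6M$, the number of repetitions is at most $2^{O(d)}$ times a polynomial.

When no vector is returned, every $v\in S_3$ satisfies $\|v\|_B\le3+\frac14\|v\|_B$. Thus $S_3\subset4B$.

Let $\mathcal N'$ be a maximal subset of $\pm\mathcal N$ whose mutual $B$-distances exceed $1/2$. A volume comparison gives $|\mathcal N'|\le5^d$. Also $B\subset\operatorname{conv}\mathcal N'+\frac12B$, whence $B\subset2\operatorname{conv}\mathcal N'$. Therefore
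$$X\subset\operatorname{conv}(x^1+8\mathcal N').$$
Since $8\mathcal N'\subset S_{48}$, these points have the required properties. ∎

### 2.4. An algorithm for constructing the model

Put $\beta=\alpha/50$.

1. Start with the single pair $(P,\{0\})$.
2. While some pair $(Q,M)$ has $r=\dim Q\ge1$, apply Lemma 2.2 to $Q$ with $\eta=\beta r/(2d)$. Replace the pair by the pairs $(Q',M+M')$, $(Q',M')\in\mathcal F$.
3. Apply Lemma 2.3 to each final pair $(\{x^0\},M)$.
4. Output the union $\mathcal L$ of the sets obtained.

*Proof of Theorem 2.1.* By property i), every pair satisfies $Q+50M\subset P$. Hence $\mathcal L\subset P$, and $\rho\le50\beta=\alpha$ on $\mathcal L$.

Along any branch the dimensions satisfy $r_l\le2^{-l}d$, so the values of $\eta$ add up to at most $\beta$. Apply ii) repeatedly, each time to the summand lying in the current slice. This writes every $x\in P$ as a convex combination of points $y$ of the final sets $x^0+M$, with $\rho(y-x)\le\beta$. If $x\in P_I$, these points belong to the sets $X$ of Lemma 2.3. Thus (11) holds.

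Let $\nu=N^{1/d}\ge2$. For our choice of $\eta$, the base in (13) is at most $5\nu(d/r)^2$. Along a branch,
$$\sum_lr_l\le2d,\qquad\sum_lr_l\log(d/r_l)\le2\sum_l\sqrt{dr_l}\le Cd.$$
The product of the bounds (13) along a branch is therefore at most $N^C$, and so is the number of final pairs. Since $5^d\le N^3$, we get $|\mathcal L|\le N^C$. Nothing so far requires rational data.

For rational data it remains to check the lengths of the numbers.

- Each space $V$ is the kernel of some rows of $A$. So the vectors $v_j$ have length polynomial in $L$, at every depth.
- The trial lengths are powers of two with polynomially bounded exponents, by Lemma 1.2.1 c). They are computed by Lemma 1.2.2.
- The numbers $\tau_i^2$ are rational, because $\Gamma^{1/2}(I+\Gamma^{1/2}W\Gamma^{1/2})^{-1}\Gamma^{1/2}=\Gamma(I+W\Gamma)^{-1}$ for $W\succeq0$.
- For every code, (19) gives $\det\Omega\le\prod_i(1+4^{e_i+1})\le2^{C\mu}$. Hence $2^{-C\mu}|\tilde a_i|\le\tau_i\le|\tilde a_i|$, and the $g_i$ have polynomial length.

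The right-hand sides change only by sign changes and by addition of numbers of polynomial length, and the depth is at most $1+\log d$. The remaining operations are linear programs and the calls of Lemma 2.3. The total time is $(NL)^C$. ∎

### 2.5. The Concave Mixed-Integer Problem (CMIP)

Let $f:P\to R$ be quasi-concave, and consider
$$\min f(x),\qquad x\in P_I.$$
An *$\alpha$-solution* is a point $x\in P$ with $\rho(x)\le\alpha$ and $f(x)\le f(x')$ for all $x'\in P_I$.

**Theorem 2.5.** For rational $A,b,\alpha$ and bounded $P$, one can deterministically find an $\alpha$-solution of CMIP, or establish that $P_I$ is empty, with $N^C$ evaluations and comparisons of values of $f$ and $(NL)^C$ further time. The points of evaluation do not depend on $f$.

*Proof.* If $\mathcal L$ is empty, so is $P_I$. Otherwise take the best point of $\mathcal L$. By quasi-concavity it minimizes $f$ on $\operatorname{conv}\mathcal L\supset P_I$. ∎

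*Note.* A bounded system $Ax=b$, $x\ge0$ in $d$ variables can be written with $m\le3d$. Then $N\le(6+\log(1/\alpha))^d$, which is $2^{O(d)}$ for fixed $\alpha$. One list then serves for all concave costs. These include the cardinal $|x|^+$, the fixed charge costs, and the costs $cx+\sum_iM_ix_i/(\alpha_i+x_i)$ of [9], now with general integer variables.

### 2.6. A lower bound for the size of the models

**Theorem 2.6.** Let $n=d$ be even, $m\ge2d$ and $0<\alpha<1/2$. There is a rational polytope with at most $m$ inequalities for which:

a) every $\alpha$-model has at least $N^{1/24}$ points;

b) every deterministic method which finds $\alpha$-solutions for all concave $f$, from values of $f$ at points of $P$, needs at least $N^{1/24}-1$ values in the worst case.

*Proof.* We use a polygon $P_0$ with a concave function $f_0$, integer points $p_1,\dots,p_q$, and affine functions $l_i\ge f_0$, such that:

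- $l_i(p_i)=f_0(p_i)=0$;
- $f_0\ge-1/64$ at the $\alpha$-quasi-integer points of $P_0$;
- at each point of $P_0$, $l_i-f_0<1/4$ holds for at most one $i$.

*First polygon.* Take $q=\lfloor2m/d\rfloor\ge4$, $p_i=(i,i^2)$ and $P_0=\operatorname{conv}\{p_i\}$, which has $q$ sides. Take $f_0=y-x^2\ge0$ and $l_i=y-2ix+i^2$. Then $l_i-f_0=(x-i)^2$, and the three conditions hold.

*Second polygon.* Take $q=\lfloor\log_6(1/(384\alpha))\rfloor$, when this is positive. Put
$$\xi=x+y\sqrt2,\qquad\xi'=x-y\sqrt2,\qquad\omega=3+2\sqrt2.$$
Let $p_i$ be the integer point with $(\xi,\xi')=(\omega^i,\omega^{-i})$. These points are interior to the parallelogram $6^{-q}\le\xi,\xi'\le6^q$. Let $P_0$ be a rational quadrilateral inside it which contains them. Take
$$f_0=\ln\xi+\ln\xi',\qquad l_i=\xi\omega^{-i}+\xi'\omega^i-2.$$

With $\psi(s)=s-1-\ln s\ge0$ we have $l_i-f_0=\psi(\xi\omega^{-i})+\psi(\xi'\omega^i)$. The inequality $\psi(s)<1/4$ forces $2/5<s<2$, and $\omega>5$. This gives the third condition.

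Rounding a quasi-integer point changes $\xi$ and $\xi'$ by at most $3\alpha$, that is, by at most $1/128$ of their values. After rounding, $\xi\xi'$ is a positive integer. This gives the second condition.

*The product.* Choose the polygon with the larger $q$. Then $q\ge4$ and $N^{1/d}\le4q+13\le q^3$. Let $k=d/2$ and $P=P_0^k$, which needs at most $m$ inequalities.

Choose greedily a set $\mathcal C\subset\{1,\dots,q\}^k$ of words which differ pairwise in at least $k/4$ places. Each choice excludes at most $2^kq^{k/4}\le q^{3k/4}$ words. Hence $|\mathcal C|\ge q^{k/4}\ge N^{1/24}$. For $x=(x^1,\dots,x^k)\in P$ and $w\in\mathcal C$, put
$$\Phi(x)=\sum_jf_0(x^j),\qquad f_w(x)=\min\Big\{\Phi(x),\ \sum_jl_{w_j}(x^j)-\frac k{32}\Big\}.$$
These functions are concave.

The sets $E_w=\{x\in P\mid f_w(x)<\Phi(x)\}$ are pairwise disjoint. Indeed, at a common point of $E_w$ and $E_{w'}$, the terms $l_{w_j}-f_0$ and $l_{w'_j}-f_0$ would add up to less than $k/16$. But each place where the words differ contributes at least $1/4$.

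The integer point $(p_{w_1},\dots,p_{w_k})$ has $f_w=-k/32$, while $\Phi\ge-k/64$ at all quasi-integer points. So every $\alpha$-solution for $f_w$ lies in $E_w$. Every model contains such a solution, and a) follows.

For b), answer all questions according to $\Phi$. After fewer than $|\mathcal C|-1$ questions, two of the functions $f_w$ agree with all the answers. They have no common $\alpha$-solution. ∎

### 2.7. The case of zero tolerance and other earlier results

For $\alpha=0$ the smallest model is the vertex set of the mixed-integer hull. Rubin [18] showed that it can be arbitrarily large for a triangle. After the work of Hayes and Larman [11], the following was established for $n=d$, where $\varphi$ bounds the binary length of each inequality.

*Theorem CHKM* (Cook, Hartmann, Kannan and McDiarmid [6]). The integer hull has at most $2m^d(6d^2\varphi)^{d-1}$ vertices.

*Theorem BHL* (Bárány, Howe and Lovász [2]). For fixed $d$, the order $\varphi^{d-1}$ is attained.

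Our second polygon in 2.6 uses the idea of the examples in [2] and [18], which is to place vertices at the units of a real number field. Mixed-integer hulls are treated in [12]. Exact concave minimization through the vertices of the integer hull, for which see Ari and Hildebrand [1], inherits the dependence on the data. Theorem 2.1 shows that, under a tolerance, $\log(1/\alpha)$ takes the place of $\varphi$, at the price of a constant factor in the exponent.

For *linear* objectives Theorem 2.5 adds nothing. The bound $(\log n)^{O(n)}$ of Reis and Rothvoss [17] has recently been lowered to $2^{O(n)}$, with no tolerance, in [13], which also reports independent work of Letwin, Reis and Rothvoss. No such exact result is possible for concave objectives given by their values. With $\alpha=0$, the second polygon of 2.6 admits arbitrarily large $q$.

A computational gain from the tolerance was obtained for 0–1 variables by Brakensiek and Guruswami [5]. If a linear system has a 0–1 solution, they find a solution in $([0,\alpha]\cup[1-\alpha,1])^n$ in randomized time $(2-2\alpha)^n$ times a polynomial, for fixed $\alpha$.

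Two further ideas in our proof have precedents. The coding in 2.2 is in the spirit of the fingerprints of Kleitman and Winston [14]. The use of Fourier analysis to correct a point inside a reserved margin appears, for random integer programs, in [4].

The constant $C$ given by our proof is large, and the algorithm is not proposed for practical use. The best constant in the exponent of Theorem 2.1 remains to be determined.
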